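# Separating Metric Distortion from Fairness: Optimal Top-k Lotteries for k ≤ N/√2 and Tight Hardness of the Fairness Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** In metric social choice, $N$ agents rank alternatives by their distances in an unknown metric, and a rule must choose from the rankings alone. *Distortion* measures how well the choice approximates the least total cost. The *fairness ratio* measures how well it approximates the least sum of the $k$ largest costs, for all $k$ at once. Goel, Hulett and Krishnaswamy proved that the two differ by at most 2. We show that, inside this gap, they lead to different optimal rules and have different computational complexity.

For every $k\le N/\sqrt2$, with the number of alternatives unrestricted, we determine the optimal randomized distortion for the sum of the $k$ largest costs. It is $\min\{3,1+N/k\}$, and maximal lotteries attain it for all these $k$ simultaneously. For even $N$, a rule that is optimal for even one $k$ with $N/2<k\le N/\sqrt2$ has ordinary distortion at least $3-8/N$, although $2.1248$ is otherwise achievable. Finally, unless P = NP, no polynomial-time algorithm can locate the fairness ratio of a given alternative in an interval of length $2-\varepsilon$, for any fixed $\varepsilon>0$. The interval of length 2 obtained by computing distortion is therefore the best possible.

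## 1 Introduction

A social choice rule turns the rankings of many agents into one decision. The metric distortion framework [1] evaluates such rules quantitatively. Agents and alternatives are points of an unknown metric space, costs are distances, and the total cost of the winner is compared with the least possible total cost. The optimal distortion is 3 for deterministic rules [8]. For randomized rules it lies between $2.1126$ [4] and $2.1248$ [3].

Total cost does not reflect how the burden is shared. Goel, Krishnaswamy and Munagala [10] therefore considered the sum of the $k$ largest costs, which is egalitarian at $k=1$ and utilitarian at $k=N$. We call the distortion for this objective the *top-$k$ distortion*. Its maximum over $k$ is the fairness ratio. Goel, Hulett and Krishnaswamy [9] asked whether fairness and distortion are inherently connected. They proved that the fairness ratio of any alternative lies between its distortion and its distortion plus 2.

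Their theorem leaves two questions. The first concerns design. All the optimal guarantees just mentioned lie between 2 and 3, so an additive error of 2 cannot tell whether the best rule for the worse-off agents is also the best rule for the whole population. The second concerns computation. The distortion of an alternative can be found by linear programming [10]. For the fairness ratio, [9] give a binary program and leave polynomial-time computation open. We answer both questions.

### 1.1 Our Results

Worst cases range over any number of alternatives. The proofs are collected in the appendices.

#### Optimal rules for the $k$ largest costs

Deterministic rules cannot have top-$k$ distortion below 3 for any $k<N$. Randomization starts to help when the objective counts a strict majority of the agents.

**Result 1 (Corollary 4).** *For $k\le N/\sqrt2$, the optimal randomized top-$k$ distortion is $\min\{3,1+N/k\}$. Maximal lotteries attain it for all these $k$ simultaneously.*

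Maximal lotteries are a classical rule, are computable in polynomial time, and use only pairwise vote counts. Among rules with this information they are optimal for many more objectives.

**Result 2 (Theorem 5).** *For even $N$, maximal lotteries are optimal among pairwise rules for every top-$k$ objective and every $\ell_p$ norm, $1\le p<\infty$. Their $\ell_2$ distortion is $1+\sqrt2$.*

#### The conflict between distortion and fairness

Optimality for a worse-off majority removes essentially all the benefit of randomization for total cost.

**Result 3 (Theorems 6 and 8).** *Let $N$ be even and $N/2<k\le N/\sqrt2$. A rule with optimal top-$k$ distortion has distortion at least $3-8/N$. For fixed $k/N$, small $\varepsilon>0$ and $N\ge1/\sqrt\varepsilon$, the least distortion among rules within $\varepsilon$ of the top-$k$ optimum is $3-\Theta(\sqrt\varepsilon)$.*

The same argument shows that the constant $1/\sqrt2$ in Result 1 cannot be increased.

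#### Calculating fairness

**Result 4 (Theorem 9).** *For every $\varepsilon\in(0,1)$ there is a constant $\beta$ with the following property. Given an alternative whose distortion lies in $[\beta,\beta+\varepsilon]$, it is NP-hard to decide whether its fairness ratio is at most $\beta+\varepsilon$ or at least $\beta+2-\varepsilon$.*

Thus, unless P = NP, the theorem of [9] gives an additive approximation that no efficient algorithm improves.

### 1.2 Related Literature

Distortion was introduced by Procaccia and Rosenschein [14], and its metric version by Anshelevich et al. [1]. Gkatzelis, Halpern and Shah [8] gave a deterministic polynomial-time rule with distortion 3 and fairness ratio 3. This already supplies the upper bound in Result 1 for $k\le N/2$. We know of no earlier determination of the optimal randomized top-$k$ distortion for $N/2<k<N$.

Maximal lotteries are due to Kreweras [13] and Fishburn [7]. The closest work to our upper bounds is that of Charikar, Ramakrishnan, Wang and Wu [5], who proved that this rule has distortion 3. Our Lemma 11 refines their level-set inequalities, and Lemma 1 is a form of the biased metrics of Charikar and Ramakrishnan [4]. The lower bound of 3 for randomized pairwise rules is from [10], and we adapt its use of tied elections.

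The best randomized bounds for total cost come from generalized stable lotteries [3, 16]. The anchored lotteries used for Theorem 8 can be viewed as a limiting case of those rules, and their analysis uses a cut argument of Shah [16].

Top-$k$ objectives have also been studied for committees with distance queries [15] and for matchings [11]. Variants of maximal lotteries have been analyzed for percentile objectives [17].

Our reduction bounds distances along chains of preferences, as in Kempe's flow framework [12]. Its counting lemma is loosely inspired by repeated conditioning in global correlation rounding [2].

## 2 Preliminaries

### 2.1 Social Choice Rules

There is a set $V$ of $N\ge2$ agents and a finite set $C$ of alternatives. An *instance* $\sigma$ gives each agent $v$ a strict ranking $\succ_v$ of $C$. We write $a\succeq_v b$ if $a\succ_v b$ or $a=b$, and $n(a,b)$ for the number of agents who prefer $a$ to $b$.

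A *rule* maps each instance to a lottery $\mu$ on $C$. It is *pairwise* if $\mu$ depends only on the numbers $n(a,b)$. In expectations, $v$ is a uniformly random agent and $c$ is drawn independently from $\mu$.

For a lottery $\mu$, define
$$F_v(a)=\mu\{c:a\succ_v c\}+\tfrac12\mu_a,\qquad F(a)=\mathbb E_vF_v(a).$$
Note that $\sum_a\mu_aF(a)=1/2$. Let $\pi_a$ be the fraction of agents who rank $a$ first. We use two kinds of lotteries.

- **Maximal lotteries.** A lottery is *maximal* if $F(a)\le1/2$ for all $a$. One exists by the minimax theorem and can be found by linear programming.
- **Anchored lotteries.** For $\delta\ge0$, a lottery is *$\delta$-anchored* if, for all $a$,
$$F(a)\le\tfrac12+\delta\quad\text{and}\quad\mu_a\left(\tfrac12+\delta-F(a)\right)=\delta\pi_a.\tag{1}$$
The $0$-anchored lotteries are exactly the maximal lotteries.

### 2.2 Metric Costs

A metric $d$ on $V\cup C$, in which distinct points may be at distance zero, is *consistent* with $\sigma$ if $a\succ_v b$ implies $d(v,a)\le d(v,b)$.

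Fix an alternative $o$. Call nonnegative vectors $(x_v)_{v\in V}$ and $(y_a)_{a\in C}$ *admissible* if $y_o=0$ and
$$y_a-y_b\le x_v\quad\text{whenever }a\succ_v b.$$
For such a pair, put
$$z_{v,a}=\min\{y_b:a\succeq_v b\},\qquad D(v,a)=x_v+2z_{v,a}.$$

**Lemma 1 (cf. [4]).**

1. *If $d$ is consistent, then $x_v=d(v,o)$ and $y_a=d(a,o)/2$ are admissible, and $d(v,a)\le D(v,a)$.*
2. *For every admissible pair, $D$ extends to a consistent metric. Moreover, $D(v,o)=x_v$ and $D(v,a)\ge y_a$.*

### 2.3 Distortion

Let $\phi_k(c,d)$ be the sum of the $k$ largest costs $d(v,c)$. The *top-$k$ distortion* of $\mu$ on $\sigma$ is
$$\sup_{d\text{ consistent}}\frac{\mathbb E_c\,\phi_k(c,d)}{\min_o\phi_k(o,d)},$$
where $0/0=1$. *Distortion* without qualification means $k=N$. The *$\ell_p$ distortion* uses the $\ell_p$ norm of the cost vector in place of $\phi_k$.

For a rule, we take the supremum over all instances with $N$ agents. Let $\mathrm{OPT}(k,N)$ be the infimum of the top-$k$ distortion over all rules.

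### 2.4 Fairness

The *fairness ratio* is the maximum of the top-$k$ distortion over $1\le k\le N$. For the lottery concentrated on one alternative $c$, we write $\mathrm{distortion}(c,\sigma)$ and $\mathrm{fairness}(c,\sigma)$. By [9],
$$\mathrm{distortion}(c,\sigma)\le\mathrm{fairness}(c,\sigma)\le\mathrm{distortion}(c,\sigma)+2.\tag{2}$$

## 3 Optimal Rules for the $k$ Largest Costs

Define
$$\Gamma(\alpha)=\begin{cases}3,&0<\alpha\le1/2,\\ 1+1/\alpha,&1/2\le\alpha\le1/\sqrt2,\\ 1+2\alpha,&1/\sqrt2\le\alpha\le1.\end{cases}$$

**Theorem 2.** *For every $k$, every maximal lottery has top-$k$ distortion at most $\Gamma(k/N)$. In particular, its fairness ratio is at most 3.*

The proof for $k\ge N/2$ first raises the costs to $D$. Each of the $N-k$ agents omitted from $\phi_k(c)$ then has cost at least $y_c$, so $(N-k)y_c$ can be subtracted from the total. This saving is exactly what is needed to meet the following lower bound.

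**Theorem 3.** *For all $k$ and $N$, $\mathrm{OPT}(k,N)\ge\min\{3,1+N/k\}$. If $k<N$, every deterministic rule has top-$k$ distortion at least 3.*

**Corollary 4.** *If $k\le N/\sqrt2$, then $\mathrm{OPT}(k,N)=\min\{3,1+N/k\}$, and maximal lotteries attain this value.*

### 3.1 Pairwise Rules and Other Norms

For $1\le p<\infty$, let
$$\Gamma_p=\max_{A,B\ge0,\ A+B>0}\left(\frac{(A+2B)^p+B^p}{A^p+B^p}\right)^{1/p}.$$
This is the $\ell_p$ operator norm of $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$. Thus $\Gamma_1=3$ and $\Gamma_2=1+\sqrt2$.

**Theorem 5.** *Every maximal lottery has $\ell_p$ distortion at most $\Gamma_p$. If $N$ is even, every pairwise rule has $\ell_p$ distortion at least $\Gamma_p$ and top-$k$ distortion at least $\Gamma(k/N)$, for all $p$ and $k$.*

## 4 The Conflict between Distortion and Fairness

Maximal lotteries have distortion 3, well above the randomized optimum. One might hope for another rule with the same top-$k$ guarantee and a better total cost. The next theorem rules this out, up to an error that vanishes with $N$.

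**Theorem 6.** *Let $N$ be even, $N/2<k\le j\le N$, and $0\le\varepsilon<8(k/N-1/2)^2$. If a rule has top-$k$ distortion at most $1+N/k+\varepsilon$, then its top-$j$ distortion is at least*
$$1+\frac{2j}N-\sqrt{32\varepsilon}-\frac8N.$$

**Corollary 7.**

1. *Let $N$ be even. A rule that attains $\mathrm{OPT}(k,N)$ for one $k$ with $N/2<k\le N/\sqrt2$ has top-$j$ distortion at least $\Gamma(j/N)-8/N$ for every $j$.*
2. *For every $\alpha_0\in(1/\sqrt2,1]$ there is an $\varepsilon>0$ such that $\mathrm{OPT}(k,N)\ge1+N/k+\varepsilon$ for all sufficiently large even $N$ and all $k\ge\alpha_0N$.*

The square root in Theorem 6 is the correct order for total cost.

**Theorem 8.** *For $0<\varepsilon\le10^{-3}$, there is a rule with distortion at most $3-\sqrt\varepsilon/14$ and top-$k$ distortion at most $\Gamma(k/N)+\varepsilon$ for all $k\ge N/2$.*

## 5 The Complexity of Calculating Fairness

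We now turn from choosing a winner to evaluating a given alternative.

**Theorem 9.** *For every $\varepsilon\in(0,1)$ there is a constant $\beta$ such that the following problem is NP-hard. Given $\sigma$ and $c$ with $\beta\le\mathrm{distortion}(c,\sigma)\le\beta+\varepsilon$, distinguish*
$$\mathrm{fairness}(c,\sigma)\le\beta+\varepsilon\qquad\text{from}\qquad\mathrm{fairness}(c,\sigma)\ge\beta+2-\varepsilon.$$

**Corollary 10.** *An interval of length 2 containing $\mathrm{fairness}(c,\sigma)$, when this ratio is finite, can be computed in polynomial time. Unless P = NP, no smaller constant length is possible.*

A high fairness ratio is witnessed by a group of agents who can all be made unusually distant from $c$ at little cost to the optimum. In our reduction, a satisfying assignment of a formula identifies such a group. If the formula is far from satisfiable, a potential argument shows that every group is too expensive.

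The constant $\beta$ grows as $\varepsilon$ shrinks. The theorem concerns a specified alternative: finding *some* alternative with fairness ratio at most 3 takes polynomial time [8].

## 6 Conclusion

Distortion and fairness are numerically close, but optimizing or computing one does not optimize or compute the other. Maximal lotteries are exactly optimal for the $k$ largest costs when $k\le N/\sqrt2$. For large even $N$, matching them at any such $k>N/2$ forces distortion close to 3. Unless P = NP, no efficient algorithm improves on the additive 2 of [9].

We have not determined $\mathrm{OPT}(k,N)$ for $k>N/\sqrt2$. That range includes the open problem of optimal randomized distortion for total cost.

## Appendix A: Proofs for Sections 2–4

**Proof of Lemma 1.** If $a\succeq_v b$, then $d(v,a)\le d(v,b)\le x_v+2y_b$. This gives $d\le D$. It also gives $2y_a\le x_v+d(v,a)\le2x_v+2y_b$, proving part 1.

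For part 2, admissibility gives $y_a-x_v\le z_{v,a}\le y_a$. Hence $|D(v,a)-2y_a|\le x_v$ and $D(v,a)\ge x_v+z_{v,a}\ge y_a$. Also $D(v,a)\ge x_v=D(v,o)$. Therefore
$$D(v,a)-D(v',a)\le x_v+x_{v'}\le D(v,b)+D(v',b)$$
for all $v,v',a,b$. A nonnegative function on $V\times C$ satisfying these quadrilateral inequalities extends to a metric [10]. Consistency holds because $a\succ_v b$ implies $z_{v,a}\le z_{v,b}$. ∎

### A.1 Level sets

Fix a $\delta$-anchored lottery $\mu$, a consistent metric $d$ and an alternative $o$. Take $x,y,z$ from Lemma 1(1). For $t\ge0$, define the following quantities, suppressing their dependence on $t$:
$$J=\{a:y_a>t\},\qquad q=\mu(J),\qquad\rho=\pi(J),\qquad r=\Pr_v[x_v>t].$$
An agent who ranks a member of $J$ above $o$ has $x_v>t$. In particular, $\rho\le r$.

Let $\lambda_v$ be the $\mu$-mass of the alternatives that $v$ ranks below every alternative outside $J$. Then
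$$\Pr_{v,c}[z_{v,c}>t]=\mathbb E_v\lambda_v.$$
Let $h_v=\mu\{c:c\succeq_v o\}$.

For $0<q<1$, let $\omega$ be the probability that a random agent prefers a draw from $\mu$ conditioned on $J$ to an independent draw conditioned on $C\setminus J$. Put $\omega=1-F(o)$ if $q=1$, and $\omega=0$ if $q=0$.

**Lemma 11.** *If $q>0$, then:*

(a) $(\omega-\frac12)q(1-q)=\delta(q-\rho)$, *and* $\omega\ge\frac12-\delta\rho/q$;

(b) $\mathbb E_v\lambda_v\le q(1-\omega)\le q/2+\delta\rho$;

(c) $q/2\le\mathbb E_v[h_v\mathbf 1\{x_v>t\}]+\delta\rho/q$.

*Proof.* Summing the equality in (1) over $J$ gives
$$\sum_{a\in J}\mu_aF(a)=q(\tfrac12+\delta)-\delta\rho.\tag{3}$$
The left side equals $q^2/2+\omega q(1-q)$, which proves the identity in (a).

If $q<1$, the inequality in (a) follows from $(\rho-q)/(1-q)\le\rho$. The mass counted by $\lambda_v$ loses to everything outside $J$, so $\mathbb E\lambda_v/q\le1-\omega$.

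If $q=1$, the identity gives $\delta\rho=\delta$, and (1) gives $\omega\ge1/2-\delta$. Also $\lambda_v\le F_v(o)$. This proves (a) and (b) in both cases.

For (c), fix $v$ and let $u$ be the mass of $J$ that she ranks above $o$. Consider $\sum_{a\in J}\mu_a(F_v(o)-F_v(a))$. The members of $J$ below $o$ contribute at least $(q-u)^2/2$. Those above $o$ satisfy $\sum\mu_aF_v(a)\le u-u^2/2$, and $F_v(o)\ge1-h_v$, so they contribute at least $u^2/2-uh_v$. The sum is therefore at least
$$\frac{q^2}2-u(q-u)-uh_v\ \ge\ \frac{q^2}2-qh_v\mathbf 1\{x_v>t\}.$$
Here we used $u\le h_v$, and $u=0$ unless $x_v>t$. By (1) and (3), the average of the sum over $v$ is at most $\delta\rho$. Dividing by $q$ proves (c). ∎

Write $\alpha=k/N$. All integrals over $t$ run from $0$ to $\infty$. We have
$$\frac1N\phi_k(o,d)=\int\min\{\alpha,r\}\,dt.$$
By Lemma 1, $\phi_k(c,d)\le\sum_vD(v,c)-(N-k)y_c$. Taking expectations and using Lemma 11(b), we obtain
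$$\frac1N\mathbb E_c\phi_k(c,d)\le\int\big(r+2\mathbb E_v\lambda_v-(1-\alpha)q\big)\,dt\le\int(r+\alpha q+2\delta\rho)\,dt.\tag{4}$$

### A.2 Optimality of maximal lotteries

**Proof of Theorem 2.** With $\delta=0$, Lemma 11 gives $\mathbb E\lambda_v\le q/2\le r$.

Suppose $\alpha\ge1/2$. The last integrand in (4) is at most $r+\alpha\min\{1,2r\}$. If $r\le\alpha$, this is at most $(1+2\alpha)r$. If $r\ge\alpha$, it is at most $1+\alpha=(1+1/\alpha)\alpha$. In both cases it is at most
$$\max\{1+2\alpha,\ 1+1/\alpha\}\cdot\min\{\alpha,r\}=\Gamma(\alpha)\min\{\alpha,r\}.$$
Integrating proves the claim.

Suppose $\alpha\le1/2$. The sum of the $k$ largest coordinates is subadditive, so
$$\frac1N\phi_k(c,d)\le\frac1N\phi_k(o,d)+2\int\min\{\alpha,\Pr_v[z_{v,c}>t]\}\,dt.$$
The expectation of the integrand is at most $\min\{\alpha,\mathbb E\lambda_v\}\le\min\{\alpha,r\}$. This gives the bound 3. ∎

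**Proof of Theorem 3.** For any instance and any $o$, set every $x_v=1$ and $y_c=1$ for $c\ne o$. This pair is admissible. Its metric $D$ gives cost 3 when $o\succ_v c$ and cost 1 otherwise. Thus
$$\phi_k(o,D)=k,\qquad\phi_k(c,D)=k+2\min\{k,n(o,c)\}.\tag{5}$$

For arbitrarily large $m=|C|$, there are instances such that $n(o,c)\in\{\lfloor N/2\rfloor,\lceil N/2\rceil\}$ for all $o\ne c$, and $\sum_o n(o,c)=(m-1)N/2$ for every $c$.

- For even $N$, split the agents equally between two opposite rankings.
- For odd $N$, let the alternatives be the strings of a fixed length over $\mathbb Z_3$. Agent $i\in\mathbb Z_3$ ranks them lexicographically using $i\succ i+1\succ i+2$. These three agents split two to one on every pair, and each alternative beats exactly half of the others. Split the remaining $N-3$ agents equally between opposite rankings.

For any lottery on such an instance, average the ratio given by (5) over a uniformly random $o$. The result is $1+(1-1/m)\min\{2,N/k\}$, and some $o$ attains at least this value. Let $m\to\infty$.

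For deterministic rules, use the $N$ cyclic shifts of a ranking of $N$ alternatives. Every $c$ has an $o$ with $n(o,c)=N-1\ge k$, so (5) gives ratio 3. ∎

Corollary 4 follows from Theorems 2 and 3.

**Proof of Theorem 5.** In the notation of A.1 with $\delta=0$, define $A,B\ge0$ by
$$A^p=\mathbb E_v[(1-h_v)x_v^p],\qquad B^p=\mathbb E_v[h_vx_v^p].$$
Lemma 11 gives $\Pr[z_{v,c}>t]\le\mathbb E[h_v\mathbf 1\{x_v>t\}]$. Multiplying by $pt^{p-1}$ and integrating yields $\mathbb E z_{v,c}^p\le B^p$.

The pairs $(v,c)$ with $c\succeq_v o$ have $d(v,c)\le x_v$, so they contribute at most $B^p$ to $\mathbb E\,d(v,c)^p$. By Minkowski's inequality, the other pairs contribute at most $(A+2B)^p$. Hence
$$\mathbb E_{v,c}\,d(v,c)^p\le\Gamma_p^p(A^p+B^p)=\Gamma_p^p\,\mathbb E_vx_v^p.$$
Jensen's inequality in $c$ proves the upper bound.

For the lower bounds, a pairwise rule returns the same lottery on all instances on a given set of $m$ alternatives in which every pair is tied. Choose $o$ with $\mu_o\le1/m$. Let half of the agents use a ranking that starts with $o$, and let the other half use its reverse.

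For any $A,B\ge0$, set $x_v=A$ on the first half, $x_v=B$ on the second, and $y_c=B$ for $c\ne o$. This pair is admissible. The two halves have costs $(A,B)$ for $o$ and $(A+2B,B)$ for every other alternative.

Letting $m\to\infty$ gives the bound $\Gamma_p$. Taking $(A,B)=(0,1)$ gives top-$k$ distortion at least $1+2k/N$ when $k\ge N/2$. Theorem 3 supplies the rest of $\Gamma$. ∎

### A.3 The trade-off

**Proof of Theorem 6.** Put $\alpha=k/N$ and $\alpha'=j/N$. Let $\eta$ be the least multiple of $1/N$ that strictly exceeds $\sqrt{\varepsilon/8}$. Since $\alpha-1/2$ is such a multiple, $\eta\le\alpha-1/2$.

Take two blocks $X,Y$ of $m$ alternatives each. A fraction $1/2+\eta$ of the agents rank $X$ above $Y$, and the others rank $Y$ above $X$. Within each block, half of all agents use one order and half use its reverse. Let $w=\mu(Y)$.

Choose $o\in X$ with $\mu_o\le1/m$. By (5), the top-$k$ distortion is at least $1+(1-1/m+2w\eta)/\alpha$. The hypothesis therefore gives
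$$2w\le(\varepsilon+1/m)/\eta.$$

Now take $o\in Y$. Set $y=1$ on $X$ and $y=0$ on $Y$. Set $x=1$ on the majority and $x=0$ on the minority. This pair is admissible. The majority and minority have costs $(1,2)$ for a member of $X$, and $(1,0)$ for a member of $Y$. The top-$j$ ratio is
$$1+(1-w)\frac{\alpha'-2\eta}{1/2+\eta}\ \ge\ 1+2\alpha'-8\eta-2w,$$
because the fraction lies between $2\alpha'-8\eta$ and $2$.

Let $m\to\infty$, and use $8\eta\le\sqrt{8\varepsilon}+8/N$ and $\varepsilon/\eta\le\sqrt{8\varepsilon}$. ∎

**Proof of Corollary 7.** For part 1, use Theorem 3 when $j\le N/\sqrt2$, and Theorem 6 with $\varepsilon=0$ otherwise.

For part 2, choose $0<\varepsilon<8(\alpha_0-1/2)^2$ with $\varepsilon+\sqrt{32\varepsilon}<2\alpha_0-1/\alpha_0$. For large even $N$, Theorem 6 with $j=k$ shows that no rule has top-$k$ distortion at most $1+N/k+\varepsilon$. ∎

**Proof of Theorem 8.** Put $\delta=\varepsilon/12$ and $\tau=\sqrt\delta/4$. Then $\delta=16\tau^2$ and $\sqrt\varepsilon/14\le\tau\le1/320$. The rule returns a $\delta$-anchored lottery.

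*Existence.* First let $\pi$ be any strictly positive probability vector. For each lottery $\mu$, there is a unique $\zeta>\max_aF(a)$ such that the numbers $\delta\pi_a/(\zeta-F(a))$ sum to 1. They form a lottery that depends continuously on $\mu$. By Brouwer's theorem, some $\mu$ satisfies $\mu_a(\zeta-F(a))=\delta\pi_a$ for all $a$. Summing gives $\zeta=1/2+\delta$, so (1) holds. A general $\pi$ is handled by approximation and compactness.

*A cut inequality.* Following the argument of [16], we show that
$$\int\omega\,dt\le\mathbb E_vx_v.\tag{6}$$
Fix $v$. Arrange the alternatives along $[0,1]$ from her worst to her best, as blocks of lengths $\mu_a$. For $q>0$, let $e_v$ be the right endpoint of the last positive-length block in $J$. Let $\omega_v$ be the value of $\omega$ for this agent alone.

If $q<1$, then $\omega_v\le(q-\lambda_v)/q$ and $\omega_v\le(e_v-q)/(1-q)$. Hence $\omega_v\le e_v-\lambda_v$. If $q=1$, the same bound follows from $e_v=1$ and $\lambda_v\le F_v(o)$.

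Suppose a point $s$ lies in $[\lambda_v,e_v)$ at two thresholds $t<t'$. Then some $b$ with $y_b\le t$ has a block starting at or before $s$, and some $a$ with $y_a>t'$ has a block ending after $s$. Thus $a\succ_v b$ and $t'-t<x_v$. So each $s$ lies in $[\lambda_v,e_v)$ for a set of thresholds of measure at most $x_v$. Integrating over $s$ and averaging over $v$ proves (6).

*Top-$k$ cost.* We claim that $q\le\min\{1,2r\}+4\delta\omega$. This is clear if $q\le2r$. Otherwise $\rho/q<1/2$, and Lemma 11 gives both $q\le2r+\delta$ and $\omega\ge1/4$, which proves the claim.

By (4) and (6), the bound on $\mathbb E\phi_k(c,d)/N$ in the proof of Theorem 2 increases by at most $6\delta\,\mathbb E x_v$. Since $\mathbb Ex_v\le\phi_k(o,d)/k$ and $k\ge N/2$, the ratio increases by at most $12\delta=\varepsilon$.

*Total cost.* We claim that, whenever $q>0$,
$$q(1-\omega)\le(1-\tfrac32\tau)\,\omega+\tau\rho.\tag{7}$$

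Suppose $\omega\ge1/2$. The right side is at least $1/2-3\tau/4+\tau\rho$. If $\omega\ge1/2+\tau$ or $q\le1-2\tau$, the left side is at most $1/2-\tau$, and (7) holds. Otherwise Lemma 11(a) gives $q-\rho\le2\tau^2/\delta=1/8$. Then $\rho\ge3/4$, so the right side is at least $1/2$ and the left side is at most $1/2$.

Suppose $\omega<1/2$. Lemma 11(a) gives $\rho\ge q$ and $1/2-\omega\le\delta\rho/q$. There are three cases.

- If $\omega\le1/4$, then $q\le4\delta\rho\le\tau\rho$.
- If $\omega>1/4$ and $q\le1/4$, the left side is at most $3/16$ and the right side is at least $3/16$.
- If $q>1/4$, then $\omega\ge1/2-4\delta$ and the left side is at most $q/2+\delta$. The right side exceeds it by at least $(1-q)(1/2-\tau)+\tau/4-5\delta\ge0$.

Now integrate (7), using Lemma 11(b), inequality (6) and $\rho\le r$. This gives $\mathbb Ez_{v,c}\le(1-\tau/2)\mathbb Ex_v$. By Lemma 1, the distortion is at most $3-\tau$. ∎

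## Appendix B: Proofs for Section 5

We use the following form of the PCP theorem [6]. Consider 3CNF formulas on $n$ variables in which each clause has three distinct variables and each variable occurs in exactly five clauses. There is a constant $\gamma\in(0,1/3)$ such that it is NP-hard to distinguish satisfiable formulas from *far* formulas, in which every assignment falsifies at least a $3\gamma$ fraction of the clauses.

A far formula has at least $5\gamma n$ false clauses under every assignment. Hence any partial assignment that leaves fewer than $\gamma n$ variables unset already falsifies a clause.

For every variable, add the tautological clause consisting of its two literals. From now on, "clause" includes these. Let $\Lambda$ be the set of $2n$ literals.

### B.1 A counting lemma

Fix $K\ge1$. Given a price $P(s)\ge0$ for every string $s\in\Lambda^K$, define the prices of shorter strings by
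$$P(s)=\min_{\text{clauses }Z}\ \sum_{\ell\in Z}P(s\ell).\tag{8}$$

**Lemma 12.** *If the formula is far, then for every $t>0$,*
$$\sum_{j=0}^{K-1}n^{K-j}\,\big|\{s\in\Lambda^j:P(s)\ge t\}\big|\ \le\ \frac7{\gamma t}\sum_{s\in\Lambda^K}P(s).$$

The point of the lemma is that its constant does not depend on $K$.

*Proof.* By scaling, take $t=1$. Let $\Phi(w)=\min\{\sqrt3\,w,\sqrt w\}$. This function is nondecreasing and subadditive, and it equals $\sqrt w$ for $w\ge1/3$.

Fix $s$ with $|s|<K$ and put $w=P(s)$. The tautological clauses give $P(s\ell)+P(s\bar\ell)\ge w$. Hence $\Phi(P(s\ell))+\Phi(P(s\bar\ell))\ge\Phi(w)$ for every variable.

Suppose $w\ge1$. Call a literal $\ell$ *heavy* if $P(s\ell)\ge w/3$. Every clause contains a heavy literal. When exactly one literal of a variable is heavy, make that literal true. When both are heavy, leave the variable unset. This partial assignment falsifies no clause, so at least $\gamma n$ variables have two heavy literals. For each of them,
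$$\left(\sqrt{P(s\ell)}+\sqrt{P(s\bar\ell)}\right)^2\ge w+\tfrac23w,$$
and so $\Phi(P(s\ell))+\Phi(P(s\bar\ell))\ge\Phi(w)+1/4$.

In all cases, therefore,
$$\sum_{\ell\in\Lambda}\Phi(P(s\ell))\ge n\Phi(P(s))+\frac{\gamma n}4\mathbf 1\{P(s)\ge1\}.$$
Multiply by $n^{K-|s|-1}$ and sum over all $s$ with $|s|<K$. The terms involving $\Phi$ telescope. The left side of the lemma is thus at most $(4/\gamma)\sum_{s\in\Lambda^K}\Phi(P(s))$. Finally, $\Phi(w)\le\sqrt3\,w$ and $4\sqrt3<7$. ∎

### B.2 The instance

Given $\varepsilon\in(0,1)$, define the constants
$$\eta=\frac\varepsilon4,\quad K=\left\lceil\frac{42}{\gamma\eta^2}\right\rceil,\quad L_j=2\cdot6^{K-j},\quad L=\sum_{j=0}^{K-1}L_j,\quad g=\left\lfloor\frac{\gamma\eta L}7\right\rfloor,\quad\beta=2L+1.$$
The number $L$ is even and at least $K$. Hence $\gamma\eta L/7\ge1$ and $g\ge\gamma\eta L/14$.

**Graphs that compute the prices.** Each literal lies in at most six clauses, and each clause has at most three literals. By König's edge-coloring theorem, we can color the incidences $(Z,\ell)$, $\ell\in Z$, with colors $1,\dots,6$ so that incidences sharing a clause or a literal have different colors.

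For each string $s$ of length $j\le K$, we build a directed graph $G(s)$ whose source-to-sink paths all have length $L_j$.

- If $j=K$, it is a path of two arcs. The first is labeled $s$ and the second is unlabeled.
- If $j<K$, it has one parallel branch for each clause $Z$. A branch consists of six consecutive segments. Segment $i$ is a fresh copy of $G(s\ell)$ if $(Z,\ell)$ has color $i$. If there is no such $\ell$, it is an unlabeled path of length $L_{j+1}$.

Two properties follow by induction. First, if labeled arcs cost the price of their label and unlabeled arcs cost zero, the cheapest source-to-sink path costs $P(s)$. Second, by the coloring, arcs with the same label start at distinct even distances from the source.

For each $s$ of length $j<K$, take a fresh copy of $G(s)$. Prepend an unlabeled path of length $L_0+\dots+L_{j-1}$, and append another so that the total length is $L$. Call the result the *network of $s$*, and call its source $a_s$.

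Identify the sinks of all networks as one vertex $o$. A label occurs only in the networks of its proper prefixes, and these use disjoint ranges of positions. So arcs with the same label still start at distinct even distances from the sources.

**The alternatives.** Add vertices $e_i,f_i$ for $1\le i\le L$, with arcs $e_i\to f_{i-1}$ and $f_i\to e_{i-1}$, where $e_0=f_0=o$. Add a vertex $c$ with arcs to $e_L$, to $f_L$ and to every $a_s$.

The vertices of this graph are the alternatives. The *level* of a vertex is the common length of its paths to $o$. Only $o$ has level 0, and only $c$ has level $L+1$.

**The agents.** Each agent *owns* some arcs.

1. For each $s$ of length $j<K$, there are $gn^{K-j}$ *clients* of $s$, who own $c\to a_s$. Let $Q$ be the total number of clients.
2. For each $s\in\Lambda^K$, one *guard* owns $c\to f_L$ and all arcs labeled $s$.
3. For each unlabeled arc of a network, $M=\lceil Q/\eta\rceil$ agents own that arc and $c\to f_L$.
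4. Let $N_0$ be the number of agents so far. There are two *large groups*, each of size $M'=\lceil N_0(L+1)/\eta\rceil\ge M$. The first owns $c\to f_L$ and all arcs $e_i\to f_{i-1}$. The second owns $c\to e_L$ and all arcs $f_i\to e_{i-1}$.

The arcs of any one agent are vertex-disjoint and start at distinct levels. To form her ranking, list the alternatives by increasing level. For each arc $a\to b$ that she owns, put $a$ first in its level and $b$ last in its level. Then swap each of these adjacent pairs. The resulting rankings have three properties:

- An agent prefers $a$ to a lower-level alternative $b$ exactly when she owns $a\to b$.
- An owner of $a\to o$ ranks $a$ first.
- Each agent owns exactly one arc $c\to b$, and $b$ is the only alternative she ranks below $c$.

Since $K$ is constant, this instance $\sigma$ can be built in polynomial time.

### B.3 Proof of Theorem 9

**Step 1: the distortion is at least $\beta$.** Let $y_a$ be the level of $a$, and let every $x_v=1$. This pair is admissible. Every agent has cost 1 for $o$ and cost $2L+1$ for $c$.

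**Step 2: a satisfiable formula gives a large fairness ratio.** Fix a satisfying assignment. Call a string *true* if all its literals are true. Mark a vertex if every path from it to $o$ contains an arc with a true label. Neither $o$ nor $c$ is marked. Every clause contains a true literal, so induction on $K-|s|$ shows that $a_s$ is marked for every true $s$.

Let $y_a$ be the level of $a$, plus 1 if $a$ is marked. Let $x_v=2$ for the $n^K$ guards of true strings, and $x_v=1$ for everyone else.

To check admissibility, suppose $a\succ_v b$. If $v$ does not own $a\to b$, then $y_a-y_b\le1$. If she does, then $y_a-y_b\le2$, with equality only when $a$ is marked and $b$ is not. In that case the arc has a true label, so $x_v=2$.

There are $k=gKn^K$ clients of true strings. Each has cost $2L+3$ for $c$, while $\phi_k(o,D)\le k+n^K$. Therefore
$$\mathrm{fairness}(c,\sigma)\ge\frac{2L+3}{1+1/(gK)}\ge2L+3-\frac{3L}{gK}\ge\beta+2-\eta.$$

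**Step 3: a path bound.** For the upper bounds, fix any consistent metric $d$, any alternative $o^*$ and any $k$. Apply Lemma 1(1) with reference alternative $o^*$. Write $z_v=z_{v,c}$ and $T=\phi_k(o^*,d)$. If $S$ is a set of $k$ agents farthest from $c$, then
$$\phi_k(c,d)\le T+2\sum_{v\in S}z_v.\tag{9}$$

Take a nonempty path from $a$ to $o$, and choose an owner for each arc. Then $y_a$ is at most the sum, over the arcs, of the chosen owner's value of $x$. Indeed, admissibility applies to every arc except the last. The owner $u$ of the last arc ranks its tail first, hence weakly above $o^*$, so that tail has $y$-value at most $x_u$.

**Step 4: the case $k>M$, for every formula.** Let $\xi_1,\xi_2$ be the least values of $x$ in the two large groups, and let $\xi=(\xi_1+\xi_2)/2$. The paths from $e_L$ and $f_L$ to $o$ each use $L/2$ arcs of each group. Thus
$$y_{e_L},\,y_{f_L}\le L\xi,\qquad y_c\le(L+1)\xi.$$
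It follows that $z_v\le(L+1)\xi$ for clients and $z_v\le L\xi$ for all other agents.

We also have $T/k\ge\mathbb E_vx_v\ge2M'\xi/N$, as well as $N/(2M')\le1+\eta/(L+1)$ and $Q\le\eta k$. Hence
$$\sum_{v\in S}z_v\le(kL+Q)\xi\le(L+\eta)\Big(1+\frac\eta{L+1}\Big)T\le(L+2\eta)T.$$
By (9), $\phi_k(c,d)\le(\beta+\varepsilon)T$. Since $N>M$, this includes the bound $\mathrm{distortion}(c,\sigma)\le\beta+\varepsilon$.

**Step 5: the case $k\le M$, for a far formula.** Let $\theta$ be the $k$-th largest value of $x$, and let $E=\sum_v\max\{x_v-\theta,0\}$. Then $T=k\theta+E$.

Any $M$ agents include one with $x_v\le\theta$. In particular, both large groups contain such an agent, and so do the owners of each unlabeled network arc.

For $s\in\Lambda^K$ with guard $u$, put $P(s)=\max\{x_u-\theta,0\}$, and extend $P$ by (8). The prices on $\Lambda^K$ sum to at most $E$. The path bound gives
$$y_{e_L},\,y_{f_L}\le L\theta,\qquad y_c\le(L+1)\theta,\qquad y_{a_s}\le L\theta+P(s).$$
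So a client of $s$ has $z_v\le L\theta+\min\{\theta,P(s)\}$, and every other agent has $z_v\le L\theta$.

If $\theta=0$, all $z_v$ vanish. Otherwise, by Lemma 12, the number of clients whose string has price at least $\eta\theta$ is at most
$$\frac{7gE}{\gamma\eta\theta}\le\frac{LE}\theta.$$
These clients have $z_v\le(L+1)\theta$, and all other agents have $z_v\le(L+\eta)\theta$. Therefore
$$\sum_{v\in S}z_v\le k(L+\eta)\theta+LE\le(L+\eta)T.$$
By (9), $\phi_k(c,d)\le(\beta+\varepsilon)T$.

Steps 1 and 4 put the distortion in $[\beta,\beta+\varepsilon]$ for every formula. Step 2 gives fairness ratio at least $\beta+2-\varepsilon$ for satisfiable formulas. Steps 4 and 5 give fairness ratio at most $\beta+\varepsilon$ for far formulas. ∎

**Proof of Corollary 10.** Distortion is computable by linear programming [10], and (2) then gives an interval of length 2. An interval of length $2-\varepsilon$, for $\varepsilon\in(0,1)$, would distinguish the two cases of Theorem 9 with parameter $\varepsilon/3$. ∎
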